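# Data-Driven Nonconvex MPC with Costate Search: A Nearly Tight Memory–Computation Tradeoff for Smooth Stabilization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven Model Predictive Control (MPC) spends memory to save online computation. We determine the worst-case exchange rate, up to logarithmic factors, for a class of nonconvex stabilization problems in fixed state dimension $d$. The problems have Lipschitz gradients, convex input constraints, standard stabilizing conditions, and Pontryagin conditions that can be solved forward in time. The model is available online as a black box. For a controller that stores $S$ bits and makes $T$ model calls per step, the threshold for reaching relative error $\mu$ from every initial state, measured against the global infinite-horizon optimum, is $ST\approx\mu^{-d/2}$. In particular, about $\mu^{-d/4}$ adaptively sampled demonstrations and $\mu^{-d/4}$ parallel rollouts suffice. The lower bound holds for every controller architecture. Below the threshold, the best achievable volume of failing initial states is about $T^{-2}$, and a controller with no stored data attains it.

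## I. INTRODUCTION

Model Predictive Control (MPC) obtains each input from an optimal control problem, which for nonlinear systems is usually nonconvex. A local solver may return a poor local minimum, and a global solver is rarely fast enough for the sampling period. This motivates solving problems offline and storing the results.

Explicit MPC does so exactly for constrained linear-quadratic problems [1]. For nonconvex problems, a sufficiently dense library of solutions gives near-global optimality [2], [3]. Pan, Castellano and Mallada [4] show, under Lipschitz, contraction and cost conditions, that $O(\mu^{-d})$ finite-horizon demonstrations yield relative error $\mu$ in state dimension $d$. They ask for a tighter bound. For semiconcave value functions, envelopes of paraboloids have exponent $d/2$, the classical exponent of convex approximation [5], [6].

A practical controller can also compute online, starting from what it has stored [7]. The closest analysis is due to Pan, Castellano, Shen and Mallada [8] (see also [9]). They study a stored warm start followed by projected gradient steps. They obtain matching memory bounds for strongly convex parametric problems, and nearly matching bounds for convex problems with a growth condition. These results rely on convexity, and their lower bounds concern that architecture. In nonconvex MPC the optimal feedback may be discontinuous, and smoothness constants do not limit the number of local minima. It is then unclear whether any budget short of a global solve reduces the memory exponent.

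We address two questions.

1. How many demonstrations are needed for global near-optimality if the controller may call the model $T$ times per step?
2. What can be guaranteed when less memory is available?

We answer both, up to logarithms, for smooth stabilization problems with regular Pontryagin conditions (Assumptions 1–4). Our contributions are the following.

1. For every $R\ge1$, we construct a stabilizing policy with relative error $\mu$ that uses $R$ rollouts per step and $O(1+\mu^{-d/2}\log(2R)/R)$ demonstrations.
2. We prove that no black-box controller improves this product of memory and computation by more than logarithmic factors.
3. We show that below this threshold the minimax volume of failing states is $T^{-2}$, up to logarithms. The upper bound uses no memory. It comes from a global solver that needs only $O(\log(1/\mu))$ rollouts in root mean square over initial states.

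To our knowledge, no such tradeoff was known for nonconvex MPC. The mechanism is that online search is expensive only at states with many nearly optimal costates. Essentially different states use nearly disjoint sets of costates, and costate space has bounded volume. Hence there are few essentially different expensive states, and only these need to be stored.

Several tools are borrowed. Our cells are Macbeath regions, arranged in a hierarchy as in [10]. Our packing lemma is a version, for functions, of the volume-sensitive bound in [11]. The lower bound combines hidden wells [12] with an encoding argument of the kind used for search with advice [13].

Section II states the setting and the main theorem. Section III constructs the policy, and Section IV treats controllers below the memory threshold.

## II. PRELIMINARIES

### A. Infinite-horizon optimal control problem

Consider $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^d$ and $u_t\in\mathbb U\subset\mathbb R^m$. For $\gamma\in(0,1]$, let
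$$J_N(x_0)=\inf_{u_t\in\mathbb U}\sum_{t=0}^{N-1}\gamma^t l(x_t,u_t),\qquad J=J_\infty ,$$
and $Q_N(x,u)=l(x,u)+\gamma J_{N-1}(f(x,u))$.

Norms are Euclidean, $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, and $M^\circ$ is the polar of $M$. Fix $L\ge3$ and put $\rho=1-1/L$. Initial states lie in a compact set $\mathbb X\subset\mathbb B(L)$. Demonstrations may start in $\mathbb X^+=\mathbb X+\mathbb B(1/L)$. Positive constants, including the generic $c$ and $C$, depend only on $(d,m,\gamma,L)$.

**Assumption 1 (Smoothness).** $\mathbb U$ is compact and convex, with $\mathbb B(1/L)\subset\mathbb U\subset\mathbb B(L)$. On $\mathbb R^d\times\mathbb U$, the maps $f$, $Df$ and $\nabla l$ are $L$-Lipschitz, and $l(x,u)\ge(|x|^2+|u|^2)/L$. Also $f(0,0)=0$ and $l(0,0)=0$.

**Assumption 2 (Local stabilizability).** $l$ is $(1/L)$-strongly convex on $\mathbb B(1/L)$. A gain $K$ is given with $\|K\|\le L$ and $\|f_x(0,0)+f_u(0,0)K\|\le\rho$.

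**Assumption 3 (Stage-cost bound and invariance).** For some $0<\bar J\le L$, we have $J\le\bar J$ on $\mathbb X^+$ and, on $\mathbb R^d\times\mathbb U$,
$$l(x,u)\ge v\min\{J(x),2\bar J\},\qquad v=1-\gamma\rho .$$
If $x\in\mathbb X$, $u\in\mathbb U$ and $J(f(x,u))\le J(x)$, then $f(x,u)\in\mathbb X$.

An optimal trajectory for $J_N$ has costates $p_0,\dots,p_N$ with $p_N=0$. For $t<N$, the tuple $(x,p,u,p^+)=(x_t,p_t,u_t,p_{t+1})$ satisfies the Pontryagin conditions
$$p=\nabla_xl+\gamma f_x^\top p^+,\qquad \nu^\top(u'-u)\ge0\quad\forall u'\in\mathbb U, \tag{1}$$
where $\nu=\nabla_ul+\gamma f_u^\top p^+$ and derivatives are taken at $(x,u)$. We call $p_0$ an *optimal costate* at $x_0$.

**Assumption 4 (Forward solvability).** Let $(x_t,p_t)$, $t<N<\infty$, lie on an optimal trajectory from $\mathbb X^+$. On the ball of radius $1/L$ about $(x_t,p_t)$, conditions (1) have a unique solution $(u,p^+)\in\mathbb U\times\mathbb R^d$, which is $L$-Lipschitz in $(x,p)$.

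**Remark 1.** Assumption 3 is the bound $l\ge vJ$ discussed in [4, Appendix II], together with $\gamma>1-v$. Its invariance clause holds for robustly invariant sets and for sublevel sets of $J$. We need more smoothness than [4], but no open-loop contraction. Optimal trajectories need not be unique or nondegenerate.

**Remark 2.** Assumption 4 says that indirect shooting is well defined. Suppose $f=a(x)+Bu$ and $l=l_1(x)+l_2(u)$, with $Da^{-1}$ bounded and $l_2$ strongly convex. Then $p^+=\gamma^{-1}Da^{-\top}(p-\nabla l_1)$, and $u$ solves a strongly convex problem. Optimal costates are bounded under Assumptions 1–3 (Appendix II), so Assumption 4 holds after enlarging $L$. For a sampled system $f=x+\tau(a(x)+B(x)u)$ with $l=\tau(l_1+l_2)$, alternating these two updates is a contraction when $\tau$ is small relative to the data and the costates.

### B. Goal of the paper

A controller *succeeds* at $x\in\mathbb X$ if its closed-loop infinite-horizon cost from $x$ is at most $(1+\mu)J(x)$. This is the relative error criterion of [4] with offset $\eta=0$. The *failure volume* is the Lebesgue measure of the set of other states in $\mathbb X$.

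A *model call* at a state $y$ returns $f(y,\cdot)$, $l(y,\cdot)$ and the first derivatives of $f$ and $l$ at $(y,\cdot)$. One call therefore determines the solution of (1). For the systems in Remark 2 with known $l_2$, it is one evaluation of $a,B,l_1$ and their derivatives.

**Definition 1.** An *$(S,T)$-controller* knows $\mathbb X,\mathbb U,K,\gamma,L,\mu$. Offline, it computes $S$ bits from $(f,l)$ in any way. Online, it reads these bits, observes the state, and makes at most $T$ adaptive model calls per step. It may be randomized and may keep an unlimited, initially empty, workspace between steps.

Throughout, $\mu$ is smaller than a suitable constant and $\Lambda=\log(1/\mu)$.

**Theorem 1 (Memory–computation tradeoff).** Consider the problems satisfying Assumptions 1–4, and let $T\ge1$.

(a) Suppose $S\ge C\Lambda$, $T\ge C\Lambda^2$ and
$$ST\ge C\Lambda^4\mu^{-d/2}.$$
Then a deterministic $(S,T)$-controller succeeds at every state of $\mathbb X$, for every problem. It is a static, exponentially stabilizing feedback.

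(b) A deterministic $(0,T)$-controller has failure volume at most $C\Lambda^6/T^2$ for every problem.

(c) Let $L\ge L_0(d,m,\gamma)$, $\mathbb X=\mathbb B(2)$, $\mathbb U=\mathbb B(1)$ and $K=0$. If
$$(S+1)T\le c\,\mu^{-d/2},$$
then every $(S,T)$-controller has expected failure volume at least $c/T^2$ on some problem. This holds even for known linear dynamics and a quadratic input cost.

### C. Non-expert demonstrations and rollouts

We first record a standard consequence of the stage-cost bound, in the style of [14]. It is proved in Appendix I.

**Lemma 1 (Horizon truncation).** If $J_k(x)\le\bar J$, every optimal trajectory for $J_k(x)$ satisfies $l(x_t,u_t)\le\rho^tJ_k(x)$ for $t<k$. If also $k\ge C$, then $J_k(x)\le J(x)\le(1+C\rho^k)J_k(x)$.

Optimal trajectories thus enter a small terminal region after a constant number $H$ of steps. Appendix II fixes $H$ and two radii $r,r'$. Let $N>H$, and let $\epsilon>0$ be small.

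A *plan* at $x\in\mathbb X^+$ consists of inputs $\mathbf u\in\mathbb U^H$ that steer $x$ into $\mathbb B(r/2)$, and offsets $\mathbf w\in\mathbb B(r')^{N-H}$. For $t\ge H$ it applies $Kx_t+w_{t-H}$. Its $N$-step cost is $V(x,\mathbf u,\mathbf w)$. Its *record* is $(x,u_0,V,g)$, where $g=\nabla_xV$.

**Definition 2.** A *demonstration* is a record with $V\le J_N(x)+\epsilon$.

Demonstrations are non-expert in two ways: their horizon is finite, and they solve the finite problem only approximately.

A *rollout* from $(x,p)$ iterates (1) and the dynamics for $H$ steps. It is discarded if (1) is not uniquely solvable or if $|x_H|>r/2$. Otherwise it chooses $\mathbf w$ by $O(\log(1/\epsilon))$ projected gradient steps, which we call the *terminal solver*, and returns the plan and its record. A rollout uses $O(N\log(1/\epsilon))$ model calls.

**Proposition 1 (Records and rollouts).** There are constants $\lambda,r_0,s_0$ and $C_1\ge1$, independent of $N$ and $\epsilon$, with the following properties.

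(i) Every optimal input sequence from $x\in\mathbb X^+$ is realized by a plan, and its record has $g=p_0$. Every record satisfies $|g|\le C$ and
$$J_N(y)\le V+g^\top(y-x)+(\lambda-1)|y-x|^2\quad\forall y\in\mathbb X^+. \tag{2}$$
If $u\in\mathbb U$ and $|y-x|+|u-u_0|\le s_0$, then $Q_N(y,u)$ is at most the right side of (2) plus $C|u-u_0|$.

(ii) Let $p^\star$ be an optimal costate at $x\in\mathbb X^+$. If $|p-p^\star|\le s$ and $\sqrt\epsilon\le s\le s_0$, then the rollout from $(x,p)$ returns a record with
$$V\le J_N(x)+C_1s^2,\qquad |g-p|\le C_1s.$$

(iii) If $x\in\mathbb X$ and $|x|\le r_0$, the terminal solver, run from $x$ with horizon $N$, attains cost at most $J_N(x)+\epsilon|x|^2$.

The proof is in Appendix II.

## III. DATA-DRIVEN POLICY

### A. Nonparametric policy with costate search

Let $\phi(x)=\lambda|x|^2-J_N(x)$ on $\mathbb X^+$. The *slope* of a record is $z=2\lambda x-g$. Inequality (2) becomes
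$$\phi(y)\ge\phi(x)+z^\top(y-x)+|y-x|^2-\big(V-J_N(x)\big). \tag{3}$$
Applying (3) to optimal records shows that $\phi$ is $C$-Lipschitz and is convex on convex subsets of $\mathbb X^+$. For $x\in\mathbb X^+$ and $\delta\ge0$, define
$$Z_\delta(x)=\{z:\ \phi(y)\ge\phi(x)+z^\top(y-x)-\delta\ \ \forall y\in\mathbb X^+\}.$$
The slopes of optimal records lie in $Z_0(x)$, and those of demonstrations lie in $Z_\epsilon(x)$.

Fix $\delta_0=\frac14\min\{s_0,1/L\}^2$. For $x\in\mathbb X$ and $0<\delta\le\delta_0$, define
$$\Delta(x,e)=\phi(x+e)+\phi(x-e)-2\phi(x),$$
$$M_\delta(x)=\{e\in\mathbb B(\sqrt\delta):\ \Delta(x,e)\le\delta\}.$$
On $x+M_\delta(x)$, the function $\phi$ is affine to within $\delta$. The polar body of $M_\delta(x)$ measures how much the optimal costate can vary near $x$.

**Lemma 2 (Local shape).** Let $x,y\in\mathbb X$, $M=M_\delta(x)$ and $z\in Z_0(x)$.

(a) $M$ is symmetric and convex, $\mathbb B(c\delta)\subset M$, and $\frac12M\subset M_{\delta/2}(x)\subset M$.

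(b) If $y-x\in\frac1{16}M$, then $\frac14M\subset M_\delta(y)\subset4M$.

(c) If $y-x\in\frac12M$, then $\phi(y)\le\phi(x)+z^\top(y-x)+\delta$ and $Z_\delta(y)\subset z+4\delta M^\circ$.

**Lemma 3 (Costate packing).** Let $x_1,\dots,x_n\in\mathbb X$ satisfy $x_j-x_i\notin2^{-8}M_\delta(x_i)$ for all $i<j$. Then
$$\sum_{i=1}^n\operatorname{vol}\big(\delta M_\delta(x_i)^\circ\big)\le C .$$

Both lemmas are proved in Appendix III.

We use levels $\delta_k=2^{-k}\delta_0$ for $0\le k\le k_\star$, where $8\epsilon\le\delta_{k_\star}<16\epsilon$. A *cell* of level $k$, with $\delta=\delta_k$, consists of three items.

- A demonstration $(\tilde x,\tilde u,\tilde V,\tilde g)$ with center $\tilde x\in\mathbb X$ and slope $\tilde z$.
- A symmetric polytope $P$ with at most $C$ vertices, such that
$$\tfrac14M_\delta(\tilde x)\subset P\subset M_\delta(\tilde x). \tag{4}$$
- A rectangular box that contains $\tilde z+8\delta P^\circ$ and has volume at most $C\operatorname{vol}(\delta P^\circ)$. John's ellipsoid provides such a box.

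Let $\Gamma$ be a regular grid in the box, with just enough subdivisions on each side to make the spacing at most $\sqrt{\epsilon/d}$. Every point of the box is within $\sqrt\epsilon/2$ of $\Gamma$. Since $\delta P^\circ\supset\mathbb B(\sqrt\delta)$, all sides are longer than $\sqrt\epsilon$, so
$$|\Gamma|\le C\epsilon^{-d/2}\operatorname{vol}\big(\delta M_\delta(\tilde x)^\circ\big). \tag{5}$$
The grid is generated online from the box and its subdivision counts.

Given a rollout budget $R$, a cell is *verified* if $|\Gamma|\le R$ or $k=k_\star$. It *covers* $x$ if $x-\tilde x\in\frac1{16}P$.

**Definition 3 (Policy $\pi_{\mathcal D}$).** Let $\mathcal D$ be a set of cells. If $|x|\le r_0$, apply the first input of the terminal solver. Otherwise take a verified cell that covers $x$.

- If $|\Gamma|\le R$, run the rollouts from $(x,2\lambda x-z)$ for $z\in\Gamma$, and apply the first input of the cheapest plan.
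- If $|\Gamma|>R$, apply the stored input $\tilde u$.

The rollouts are independent of each other and can run in parallel.

### B. Policy evaluation bound

The next statement converts finite-horizon accuracy into closed-loop performance. It is proved in Appendix I.

**Proposition 2 (Closed-loop performance).** Let $0\le\theta\le c\mu$ and $N\ge C\Lambda$.

(a) Suppose $Q_N(x,\pi(x))\le J_N(x)+\theta|x|^2$ on $\mathbb X$. Then $\pi$ keeps $\mathbb X$ invariant, is exponentially stabilizing, and succeeds on all of $\mathbb X$.

(b) Suppose a plan at $x\in\mathbb X$, or an output of the terminal solver at $x$, costs at most $J_N(x)+\theta|x|^2$. Then following it for $N-1$ steps and using $u_t=Kx_t$ afterwards succeeds at $x$.

**Proposition 3 (Verified cells).** If every $x\in\mathbb X$ is covered by a verified cell, then
$$Q_N(x,\pi_{\mathcal D}(x))\le J_N(x)+C\epsilon|x|^2\quad\forall x\in\mathbb X.$$

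*Proof.* Proposition 1(iii) handles $|x|\le r_0$. Elsewhere it suffices to prove an additive error of $C\epsilon$. Let $M=M_\delta(\tilde x)$ for the selected cell, and take $z\in Z_0(\tilde x)$.

**Step 1. Search cells.** Let $p^\star$ be an optimal costate at $x$. By Lemma 2(c), both $2\lambda x-p^\star$ and $\tilde z$ lie in $z+4\delta M^\circ$. Since $M^\circ\subset P^\circ$, the point $2\lambda x-p^\star$ lies in the box. Hence one rollout starts within $\sqrt\epsilon$ of $p^\star$. By Proposition 1(ii), the cheapest plan has $Q_N(x,u_0)\le V\le J_N(x)+C_1\epsilon$.

**Step 2. Replay cells.** Here $\delta<16\epsilon$. Proposition 1(i) and Lemma 2(c) give
$$\begin{aligned}Q_N(x,\tilde u)-J_N(x)&\le\epsilon+\phi(x)-\phi(\tilde x)-\tilde z^\top(x-\tilde x)\\&\le\epsilon+\delta+(z-\tilde z)^\top(x-\tilde x)\\&\le\epsilon+\delta+\delta/4\le21\epsilon .\qquad\blacksquare\end{aligned}$$

From now on $N=\lceil C\Lambda\rceil$ and $\epsilon=c\mu$. The constants are chosen so that Proposition 2 applies to the errors $C\epsilon|x|^2$ obtained here and in Section IV-A. A rollout then uses at most $C\Lambda^2$ model calls.

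### C. Adaptive sampling with performance guarantees

The shape of a cell can be learned from demonstrations alone.

**Lemma 4 (Building a cell).** Let $y\in\mathbb X$ and $8\epsilon\le\delta\le\delta_0$. Suppose a symmetric polytope $P_0$ is known with $a^{-1}P_0\subset M_\delta(y)\subset aP_0$ for a constant $a$. Then $C$ demonstrations suffice to build a cell centered at $y$.

*Proof.* Write $M=M_\delta(y)$. Choose a set $E$ of at most $C$ points with $aP_0\subset E+\frac1{8a}P_0$. For each $e\in E\cap\mathbb B(\sqrt\delta)$, demonstrations at $y$ and $y\pm e$ estimate $\Delta(y,e)$ to within $2\epsilon\le\delta/4$. Accept $e$ if the estimate is at most $3\delta/4$. Let $P$ be the symmetric convex hull of the accepted points.

Accepted points lie in $M$, and all points of $E\cap\frac12M$ are accepted. Each point of $\frac38M$ lies in $e+\frac18M$ for some $e\in E$, and that $e$ belongs to $\frac12M$. Thus $\frac38M\subset P+\frac18M$. Comparing support functions gives (4). $\blacksquare$

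**Algorithm 1 (Adaptive sampling with rollout budget $R$).**

1. Build level-0 cells at the points of a net of $\mathbb X$ with sufficiently small constant mesh.
2. For $k=0,\dots,k_\star-1$ and each unverified level-$k$ cell $(\tilde x,P)$, do the following.
   - Choose at most $C$ points $y\in\mathbb X\cap(\tilde x+\frac1{16}P)$ such that the sets $y+2^{-13}P$ cover this intersection.
   - For each such $y$, look for an existing level-$(k+1)$ cell $(\tilde x',P')$ with $y-\tilde x'\in2^{-6}P'$. If there is none, build one centered at $y$. In either case, link $(\tilde x,P)$ to that cell.

This follows the verify-or-split scheme of [3], [4]. Here the cells adapt their shape, and splitting stops as soon as the remaining search fits the online budget.

**Theorem 2 (Sample complexity).** Under Assumptions 1–4, for every integer $R\ge1$, Algorithm 1 requests at most
$$C\left(1+\frac{\mu^{-d/2}\log(2R)}{R}\right) \tag{6}$$
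demonstrations. The policy $\pi_{\mathcal D}$ is exponentially stabilizing and satisfies $J_{\pi_{\mathcal D}}\le(1+\mu)J$ on $\mathbb X$. Each step uses $O(\Lambda)$ polytope membership tests and at most $R$ rollouts, or else one terminal solve. Each cell can be stored in $C\Lambda$ bits.

*Proof.* **Step 1. The cells can be built.** At level 0, Lemma 4 applies with the unit cube as $P_0$. Now let $y$ be chosen in a cell $(\tilde x,P)$ with $\delta=\delta_k$. Lemma 2(a,b) and (4) give
$$\tfrac18P\subset M_{\delta/2}(y)\subset16P. \tag{7}$$
So Lemma 4 applies with $P_0=P$.

**Step 2. Coverage and lookup.** By Lemma 2(a), the initial mesh can be chosen so that every $x\in\mathbb X$ lies in $\tilde x+\frac1{32}P$ for some level-0 cell.

Suppose an unverified cell $(\tilde x,P)$ covers $x$. Then $x\in y+2^{-13}P$ for one of its points $y$. Let $(\tilde x',P')$ be the cell linked through $y$. By (7), Lemma 2(b) and (4),
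$$P\subset8M_{\delta/2}(y)\subset32M_{\delta/2}(\tilde x')\subset128P'.$$
Hence $x-\tilde x'\in2^{-6}P'+2^{-6}P'=\frac1{32}P'$.

The lookup may therefore use any test that accepts $\tilde x+\frac1{32}P$ and rejects points outside $\tilde x+\frac1{16}P$. It follows links and reaches a verified cell covering $x$ after $O(\Lambda)$ tests. Propositions 2 and 3 give the performance claims.

**Step 3. Counting.** At a level $k\ge1$, the centers in order of creation satisfy the hypothesis of Lemma 3, because $2^{-6}P'\supset2^{-8}M_{\delta_k}(\tilde x')$.

Every term in Lemma 3 is at least $c\delta_k^{d/2}$, so level $k$ has at most $C\delta_k^{-d/2}$ cells. By (5), an unverified cell contributes at least $cR\epsilon^{d/2}$. So at most $C\epsilon^{-d/2}/R$ cells of level $k$ are unverified, and each creates at most $C$ new cells. Levels 0 and 1 have at most $C$ cells. The total is at most
$$C+C\sum_{k=2}^{k_\star}\min\{\delta_k^{-d/2},\ \epsilon^{-d/2}/R\}.$$
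The terms with $\delta_k\ge R^{2/d}\epsilon$ form a geometric series with sum $O(\epsilon^{-d/2}/R)$. There are $O(\log 2R)$ other terms. This proves (6).

**Step 4. Storage.** A cell is described by $C$ bounded real numbers and $C$ integers of $O(\Lambda)$ bits. Round the reals to precision $\epsilon^2$. Since $P\supset\mathbb B(c\epsilon)$, the test $x-\tilde x\in\frac3{64}P$ with rounded data meets the requirement of Step 2. The rounded grid is $\sqrt\epsilon$-dense in the original box. Rounding $\tilde u$ and projecting it onto $\mathbb U$ adds at most $C\epsilon^2$ to the replay bound, by Proposition 1(i). $\blacksquare$

Theorem 1(a) follows by taking $R=\min\{\lfloor T/(C\Lambda^2)\rfloor,\lceil\mu^{-d}\rceil\}$. The balanced choice $R=\lceil\mu^{-d/4}\rceil$ needs $O(\Lambda\mu^{-d/4})$ demonstrations.

## IV. PERFORMANCE BELOW THE MEMORY THRESHOLD

### A. Global search without memory

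**Algorithm 2 (Costate branch and bound at $x$).** Cover the ball containing all optimal costates by nonoverlapping cubes of small constant diameter. At a stage with diameter $s$, do the following.

1. Run a rollout from $(x,p)$ for the center $p$ of each cube. Let $V_{\min}$ be the least cost found at this stage.
2. If $s<2\sqrt\epsilon$, return the cheapest plan.
3. Keep a cube if its rollout returned a record with $V\le V_{\min}+C_1s^2$ and $|g-p|\le C_1s$. Split each kept cube into $2^d$ cubes.

As in optimistic optimization [15], the work is governed by the volume of a near-optimal set. Here that volume can be bounded on average with no growth assumption.

**Theorem 3 (Mean-square complexity).** Under Assumptions 1–4, at every $x\in\mathbb X^+$, Algorithm 2 returns a plan of cost at most $J_N(x)+4C_1\epsilon$. Its number of rollouts $R(x)$ satisfies
$$\int_{\mathbb X}R(x)^2\,dx\le C\log^2(1/\epsilon).$$

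*Proof.* **Step 1. Correctness.** Since $V_{\min}\ge J_N(x)$, Proposition 1(ii) shows that a cube containing an optimal costate is always kept. Thus $V_{\min}\le J_N(x)+C_1s^2$ at every stage.

**Step 2. Kept cubes.** A kept cube has $V\le J_N(x)+2C_1s^2$. Each of its points $p'$ satisfies $|p'-g|\le(C_1+1)s$. Completing the square in (3) gives
$$2\lambda x-p'\in Z_{C_2s^2}(x),\qquad C_2=2C_1+(C_1+1)^2/4.$$
So at most $Cs^{-d}\operatorname{vol}Z_{C_2s^2}(x)$ cubes are kept. Choose the initial diameter so that $s\le s_0$ and $C_2s^2\le\delta_0$.

**Step 3. Integration.** Fix $\delta\le\delta_0$. Choose points $x_i\in\mathbb X$ successively, each outside the earlier sets $x_j+\frac12M_j$, where $M_j=M_\delta(x_j)$. By Lemma 2(a), this ends with a finite cover of $\mathbb X$. Symmetric convex bodies satisfy $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\le C$, by John's theorem. Lemmas 2(c) and 3 then give
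$$\begin{aligned}\int_{\mathbb X}\big(\operatorname{vol}Z_\delta(x)\big)^2dx&\le C\sum_i\operatorname{vol}(M_i)\operatorname{vol}(\delta M_i^\circ)^2\\&\le C\delta^d\sum_i\operatorname{vol}(\delta M_i^\circ)\le C\delta^d.\end{aligned}$$
With $\delta=C_2s^2$, the number of cubes kept at each stage has $L^2(\mathbb X)$ norm at most $C$. Summing over the $O(\log(1/\epsilon))$ stages finishes the proof. $\blacksquare$

For Theorem 1(b), run Algorithm 2 at the initial state, or the terminal solver if $|x|\le r_0$. Then follow the result as in Proposition 2(b). If the budget runs out, apply zero inputs. Failure requires $C\Lambda^2R(x)>T$, and Chebyshev's inequality gives the bound $C\Lambda^6/T^2$.

Algorithm 2 with tolerance $\epsilon/(4C_1)$ also produces the demonstrations for Algorithm 1. No external global solver is therefore needed.

### B. Lower bound for all controllers

We use the following counting lemma, proved in Appendix IV.

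**Lemma 5 (Search with advice).** There are $n$ groups of $D$ sites, and one site per group is marked uniformly and independently. A possibly randomized algorithm receives $S$ bits computed from the marks. It is then given a uniform group index $j$ and adaptively probes at most $T'$ sites, in any groups. Suppose $D\ge44T'$ and the algorithm probes the marked site of group $j$ with probability at least $1/2$. Then $S\ge n/2-2$.

*Proof of Theorem 1(c).* We add to a linear-quadratic problem a small state penalty that almost cancels the curvature of the cost. Many narrow wells then compete at once.

**Step 1. Base problem.** Let $f(x,u)=Ax+Bu$. Here $A$ is one half of the cyclic permutation matrix, and $B$ adds the first input to the first coordinate. The pair is controllable and $f(\mathbb X\times\mathbb U)\subset\mathbb X$.

For the stage cost $|x|^2+|u|^2$, let $P_\star$ and $K_\star$ be the unconstrained discounted Riccati solution and gain. Every trajectory of finite cost has cost
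$$x_0^\top P_\star x_0+\sum_t\gamma^t|u_t-K_\star x_t|_\Sigma^2,\qquad\Sigma=I+\gamma B^\top P_\star B.$$
The matrix $A_\star=A+BK_\star=(I+\gamma BB^\top P_\star)^{-1}A$ is invertible. Comparison with zero inputs gives
$$\gamma|A_\star x|^2\le x^\top P_\star x-|x|^2\le\gamma|x|^2/3,$$
so $A_\star$ is a contraction.

By controllability, the least value of $\sum_{t<d}\gamma^t|u_t-K_\star x_t|^2_\Sigma$ subject to $x_d=y$ is $\gamma^d|W(y-A_\star^dx_0)|^2$ for an invertible matrix $W$. The minimizing corrections are linear in $y-A_\star^dx_0$.

Fix a small $\bar x\ne0$ whose optimal inputs lie in $\mathbb B(1/2)$, and put $\bar y=A_\star^d\bar x$. The point $\bar y$ has positive distance from $\{0\}\cup\{A_\star^t\bar x:t\ne d\}$.

**Step 2. State penalty.** Let $b$ be a small constant. Put $T'=dT+1$, $D=44T'$ and $h=C_3\sqrt\mu$, with $C_3$ fixed in Step 4. Choose $\varrho=CD^{1/d}\ge1$ so that a ball of radius $\varrho h$ contains $D$ disjoint open balls of radius $h$. Set $\kappa=1/(16\varrho^2)$.

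In $\mathbb B(b/2)$, place balls $\mathcal G_1,\dots,\mathcal G_n$ of radius $\varrho h$ at mutual distance at least $4\varrho h$. The hypothesis makes $\varrho h$ small, so we can take
$$n\ge c'(\varrho h)^{-d}\ge c''\mu^{-d/2}/T>2S+4. \tag{8}$$
The last inequality holds when the constant in Theorem 1(c) is small enough. Each $\mathcal G_j$ contains $D$ disjoint open balls of radius $h$, its sites. Mark one of them, with center $\zeta_j$.

Let $\sigma$ be smooth and nondecreasing, with $\sigma(s)\ge\max\{s,0\}$ and equality for $|s|\ge1/2$. Let $\chi$ be smooth and supported in the open unit ball, with $0\le\chi\le\chi(0)=1$. Define
$$\Psi(\zeta)=b^2\sigma\!\left(1-\frac{(1-\kappa)|\zeta|^2}{b^2}\right)-h^2\sum_j\chi\!\left(\frac{\zeta-\zeta_j}{h}\right),$$
$$l(x,u)=l_1(x)+|u|^2,\qquad l_1(x)=|x|^2+\Psi(W(x-\bar y)).$$
Then $0\le\Psi\le b^2$, and $\Psi$ vanishes outside $\mathbb B(2b)$. Its second derivatives are bounded independently of $\mu$, $T$ and the marks.

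**Step 3. The assumptions hold.** For small $b$, we have $|x|^2\le l_1(x)\le2|x|^2$, and $l_1(x)=|x|^2$ near the origin. Zero inputs give $J\le(1+2\gamma/3)l_1$, so $l\ge(1-2\gamma/3)J\ge vJ$. This gives Assumptions 1–3 for large $L$.

In (1), $p^+=\gamma^{-1}A^{-\top}(p-\nabla l_1(x))$, and $u$ is the projection of $-\gamma B^\top p^+/2$ onto $\mathbb U$. This gives Assumption 4.

**Step 4. Success requires finding the mark.** For $\xi\in\mathcal G_j$, consider the initial state
$$x(\xi)=\bar x+\kappa(WA_\star^d)^{-1}\xi .$$
For any trajectory from $x=x(\xi)$, write $\zeta=W(x_d-\bar y)$. Since $\Psi\ge0$, its cost is at least
$$x^\top P_\star x+\gamma^d\big(|\zeta-\kappa\xi|^2+\Psi(\zeta)\big).$$
Using $\sigma(s)\ge s$ and completing the square, this is at least
$$F(\xi)+\gamma^d\Big(\kappa|\zeta-\xi|^2-h^2\sum_i\chi\big((\zeta-\zeta_i)/h\big)\Big), \tag{9}$$
where $F(\xi)=x^\top P_\star x+\gamma^d\big(b^2-\kappa(1-\kappa)|\xi|^2\big)$.

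For each $\zeta\in\mathbb B(b/2)$, the value (9) is attained. Use the minimizing corrections for $d$ steps and $K_\star$ afterwards. This trajectory stays within $O(b)$ of $A_\star^t\bar x$. For small $b$, its inputs lie in $\mathbb U$ and it meets the penalty only at time $d$.

Taking $\zeta=\zeta_j$, where $\kappa|\zeta_j-\xi|^2\le h^2/4$, gives
$$J(x(\xi))\le F(\xi)-\tfrac34\gamma^dh^2.$$
If $\zeta$ is outside the marked site of $\mathcal G_j$, then (9) is at least $F(\xi)$, because $\kappa|\zeta-\xi|^2\ge h^2$ in every other group. Choose $C_3$ so that $\frac34\gamma^dh^2>\mu\sup_{\mathbb X}J$ for all marks. Success at $x(\xi)$ then forces $\zeta$ into the marked site of $\mathcal G_j$.

**Step 5. Reduction.** A model call at $y$ can be answered by probing the site that contains $W(y-\bar y)$, if there is one. Given $j$, draw $\xi$ uniformly in $\mathcal G_j$, simulate the controller for $d$ steps from $x(\xi)$, and probe the site reached. This uses at most $T'$ probes.

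By (8) and Lemma 5, the controller succeeds with probability less than $1/2$. So for some choice of marks, its expected failure volume is at least half the volume of $\{x(\xi):\xi\in\bigcup_j\mathcal G_j\}$. That volume is at least
$$c\,\kappa^dn(\varrho h)^d\ge c\,\kappa^d\ge c/T^2.\qquad\blacksquare$$

## V. CONCLUSION

For smooth nonconvex stabilization problems with regular Pontryagin conditions, stored data and online model calls are exchangeable at the rate $ST\approx\mu^{-d/2}$. Above this threshold, adaptive sampling gives relative error $\mu$ at every state. Below it, memory cannot improve the worst-case failure volume $T^{-2}$ by more than logarithmic factors.

These results concern the dependence on $\mu$ in fixed dimension. The constants may grow exponentially with $d$ and with the transient length $H$, and the lower bound is for black-box models. State constraints and stochastic dynamics remain open.

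## APPENDIX I. PROOFS OF LEMMA 1 AND PROPOSITION 2

The origin is an interior minimum of $l$, so $\nabla l(0,0)=0$. Assumptions 1 and 3 therefore give $c|x|^2\le J(x)\le C|x|^2$ on $\mathbb X^+$.

**Part 1. Lemma 1.** Put $l_t=l(x_t,u_t)$ and $V_t=J_{k-t}(x_t)$, so that $V_t=l_t+\gamma V_{t+1}$. If $V_t\le\bar J$, then $V_t\le\min\{J(x_t),2\bar J\}$. Hence $l_t\ge vV_t$ and $V_{t+1}\le\rho V_t$. By induction, $l_t\le V_t\le\rho^tJ_k(x)$.

For $k\ge C$ we have $l_{k-1}<2v\bar J$. Assumption 3 then forces $J(x_{k-1})\le l_{k-1}/v$. Following the trajectory for $k-1$ steps gives $J(x)\le(1+\rho^{k-1}/v)J_k(x)$.

**Part 2. Proposition 2(a).** Write $l=l(x,\pi(x))$ and $x^+=f(x,\pi(x))$. Since $|x|^2\le Ll$ and $l\ge vJ(x)$,
$$\gamma J_{N-1}(x^+)\le J(x)-(1-L\theta)l\le(\gamma\rho+L\theta)J(x).$$
For small $\mu$, this gives $J_{N-1}(x^+)\le J(x)\le\bar J$. Lemma 1 then yields $J(x^+)\le J_{N-1}(x^+)+C\rho^Nl$. By the choice of $\theta$ and $N$,
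$$(1-\mu/2)\,l+\gamma J(x^+)\le J(x).$$
Hence $J(x^+)\le(\rho+\mu/(2\gamma))J(x)$, which proves invariance and exponential stability. Summing along the closed loop gives $J_\pi\le J/(1-\mu/2)\le(1+\mu)J$.

**Part 3. Proposition 2(b).** For $H\le t<N$, the state $x_t$ lies in $\mathbb B(r)$. From there the feedback $K$ is feasible and costs at most $C|x_t|^2\le C'l_t$, with $C'>1$ (Appendix II, Part 1).

Let $E_t=\sum_{s=t}^{N-1}\gamma^sl_s$. Switching to $K$ at time $t$ cannot give an $N$-step cost below $J_N(x)$. Therefore
$$E_t\le C'(E_t-E_{t+1})+\theta|x|^2 .$$
Equivalently, $E_{t+1}-\theta|x|^2\le(1-1/C')(E_t-\theta|x|^2)$. Since $E_H\le C|x|^2$, we get $E_{N-1}\le(\theta+C(1-c)^N)|x|^2$. Switching at time $N-1$ gives an infinite-horizon cost of at most
$$J_N(x)+\theta|x|^2+C'E_{N-1}\le(1+\mu)J(x).\qquad\blacksquare$$

## APPENDIX II. PROOF OF PROPOSITION 1

**Part 1. Terminal problem.** Let $\hat f(y,w)=f(y,Ky+w)$ and $\hat l(y,w)=l(y,Ky+w)$, and set $r'=r/(2L^2)$. For small $r$, the following hold on $\mathbb B(r)\times\mathbb B(r')$, with constants independent of $r$.

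- The input $Ky+w$ is interior to $\mathbb U$.
- $\|\hat f_y\|\le1-1/(2L)$ and $\|\hat f_w\|\le L$, so $\mathbb B(r)$ is invariant.
- $\hat l$ is $c$-strongly convex and $|\nabla\hat l|\le Cr$.

Let $G_k(y,\mathbf w)$ be the $k$-step discounted cost of this system. Then $G_k(y,0)\le C|y|^2$. Its adjoint, defined by $\hat p_k=0$ and $\hat p_t=\nabla_y\hat l+\gamma\hat f_y^\top\hat p_{t+1}$, satisfies $|\hat p_t|\le Cr$.

Compare two trajectories, with differences $\Delta y_t$ and $\Delta w_t$. Let $\mathcal R^l_t$ and $\mathcal R^f_t$ be the first-order Taylor remainders of $\hat l$ and $\hat f$ about the first trajectory. Substituting the adjoint equation and telescoping gives
$$\begin{aligned}\Delta G_k={}&\hat p_0^\top\Delta y_0+\sum_{t<k}\gamma^t\big(\nabla_w\hat l+\gamma\hat f_w^\top\hat p_{t+1}\big)^\top\Delta w_t\\&+\sum_{t<k}\gamma^t\big(\mathcal R^l_t+\gamma\hat p_{t+1}^\top\mathcal R^f_t\big).\end{aligned}$$
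Fix $r$ so small that each bracket in the last sum lies between $c$ and $C$ times $|\Delta y_t|^2+|\Delta w_t|^2$.

We also have $|\Delta y_{t+1}|^2\le(1-c)|\Delta y_t|^2+C|\Delta w_t|^2$. In the norm $\|\Delta\|^2=|\Delta y_0|^2+\sum_t\gamma^t|\Delta w_t|^2$, it follows that
$$c_4\|\Delta\|^2\le\Delta G_k-DG_k\cdot\Delta\le C_4\|\Delta\|^2, \tag{10}$$
uniformly in $k$. So $G_k$ is strongly convex and has a $C$-Lipschitz gradient.

The terminal solver starts at $\mathbf w=0$ and repeatedly minimizes the upper model in (10) over $\mathbf w\in\mathbb B(r')^k$. This is a componentwise projected gradient step. Evaluating the model a fraction $c_4/C_4$ of the way to the minimizer shows that each step multiplies the optimality gap by at most $1-c_4/C_4$. After $C\log(1/\epsilon)$ steps, the gap is at most $\epsilon|y|^2$.

**Part 2. Claims (i) and (iii).** By Lemma 1, there is a constant $H\ge1$ such that optimal trajectories from $\mathbb X^+$ satisfy $|x_t|\le r/4$ and $|u_t-Kx_t|\le r'/2$ for $H\le t<N$. They are therefore realized by plans. If $|x|\le r_0$ for a small constant $r_0$, the same bounds hold from $t=0$. This proves (iii).

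On an optimal trajectory, $\nu_t=0$ for $t\ge H$, because those inputs are interior. Backward induction gives $\hat p_t=p_{H+t}$. Hence all optimal costates are bounded, and at an optimal plan
$$\nabla_xV=p_0,\qquad\nabla_{u_t}V=\gamma^t\nu_t,\qquad\nabla_{\mathbf w}V=0. \tag{11}$$

For any plan,
$$V=\sum_{t<H}\gamma^tl(x_t,u_t)+\gamma^HG_{N-H}(x_H,\mathbf w).$$
As functions of $(x,\mathbf u)$, the first sum and $x_H$ have bounded, $C$-Lipschitz derivatives. Perturbing $(x,\mathbf u)$ by at most a small constant, with $\mathbf u\in\mathbb U^H$, keeps $|x_H|\le r$. On this neighborhood, $\nabla_{x,\mathbf u}V$ is bounded and $C$-Lipschitz in $(x,\mathbf u,\mathbf w)$. Moreover, $V\ge Q_N\ge J_N$ there.

Taylor's inequality now proves the bound on $Q_N$, and (2) for nearby $y$. For the remaining $y\in\mathbb X^+$, inequality (2) holds after enlarging $\lambda$, since $J_N(y)\le L$, $V\ge0$ and $|g|\le C$.

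**Part 3. Claim (ii).** Stars denote the optimal plan with costate $p^\star$. For small $s_0$, Assumption 4 and induction over $H$ steps show that the states, inputs and costates of the rollout are within $Cs$ of the starred ones. In particular $|x_H|\le r/2$ and $|\nu_t-\nu_t^\star|\le Cs$.

The rollout satisfies (1), so $\nu_t^\top(u_t-u_t^\star)\le0$. Thus
$$\nu_t^{\star\top}(u_t-u_t^\star)\le(\nu_t^\star-\nu_t)^\top(u_t-u_t^\star)\le Cs^2 .$$
By (11) and Taylor's inequality, $V(x,\mathbf u,\mathbf w^\star)\le J_N(x)+Cs^2$. The terminal solver returns $\mathbf w$ with
$$G_{N-H}(x_H,\mathbf w)\le G_{N-H}(x_H,\mathbf w^\star)+\epsilon .$$
This proves the cost bound.

Finally, expand both sides of the last inequality about $(x_H^\star,\mathbf w^\star)$ using (10). The linear terms cancel by (11), which leaves $\|\mathbf w-\mathbf w^\star\|\le Cs$. Since $\nabla_xV$ is Lipschitz, $|g-p^\star|\le Cs$, and so $|g-p|\le C_1s$. $\blacksquare$

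## APPENDIX III. PROOFS OF LEMMAS 2 AND 3

For $z\in Z_0(x)$, put $\psi(e)=\phi(x+e)-\phi(x)-z^\top e$. This function is convex and nonnegative, with $\psi(0)=0$ and $\psi(e)+\psi(-e)=\Delta(x,e)$. Hence $\psi\le t\delta$ on $tM$ for $0\le t\le1$.

**Part 1. Lemma 2.** Claim (a) holds because $\Delta(x,\cdot)$ is even, convex, $C$-Lipschitz and zero at the origin.

If $y-x$ and $e$ both lie in $\frac14M$, then
$$\Delta(y,e)\le\psi(y-x+e)+\psi(y-x-e)\le\delta.$$
So $\frac14M\subset M_\delta(y)$. If $y-x\in\frac1{16}M$, it follows that $x-y\in\frac14M_\delta(y)$. Exchanging $x$ and $y$ gives the other inclusion in (b).

The first part of (c) is $\psi(y-x)\le\delta$. For $z'\in Z_\delta(y)$ and $e\in\frac12M$,
$$(z'-z)^\top e\le\psi(y-x+e)-\psi(y-x)+\delta\le2\delta .$$
This gives the second part.

**Part 2. $Z_\delta(x)$ contains a large polar body.** Write $Z=Z_\delta(x)$. It is closed and convex. It lies in $\mathbb B(C)$, because $\phi$ is Lipschitz and $x+\mathbb B(1/L)\subset\mathbb X^+$.

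By (3), $\Delta(x,e)\ge2|e|^2$. So every boundary point $e$ of $M$ has $\Delta(x,e)=\delta$. After a change of sign, $\psi(e)\ge\delta/2$.

Take $z'\in Z_0(x+e)$ and put $\alpha=(z'-z)^\top e$. The subgradient inequality at $x+e$ gives $\alpha\ge\psi(e)\ge\delta/2$ and $z'\in Z_\alpha(x)$. Therefore the convex combination
$$z''=z+\frac{\delta}{2\alpha}(z'-z)$$
lies in $Z$, and $(z''-z)^\top e=\delta/2$. Comparing support functions yields $Z-Z\supset\frac\delta2M^\circ$.

By the Minkowski–Radon theorem [16], the centroid $\bar z$ of a convex body $Z\subset\mathbb R^d$ satisfies $\bar z-Z\subset d(Z-\bar z)$. Thus $Z-Z\subset(d+1)(Z-\bar z)$, and
$$\bar z+2\beta\delta M^\circ\subset Z,\qquad\beta=\frac1{4(d+1)}. \tag{12}$$

**Part 3. Bounded overlap.** Let $M_i=M_\delta(x_i)$, let $\bar z_i$ be the centroid of $Z_\delta(x_i)$, and put $\mathcal E_i=\bar z_i+\beta\delta M_i^\circ\subset\mathbb B(C)$. Fix a point $z$, and let $I=\{i:z\in\mathcal E_i\}$.

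For $i,j\in I$ and $\xi\in\beta\delta M_i^\circ$, (12) gives $z+\xi\in Z_\delta(x_i)$ and $z\in Z_\delta(x_j)$. Adding the two defining inequalities, evaluated at $x_j$ and $x_i$ respectively, gives $\xi^\top(x_j-x_i)\le2\delta$. Hence $x_j-x_i\in(2/\beta)M_i$.

The symmetric set $\mathcal K=\operatorname{conv}\{x_j-x_k:j,k\in I\}$ therefore lies in $(4/\beta)M_i$ for every $i\in I$. Consider the norm on the span of $\mathcal K$ whose unit ball is $\mathcal K$. In this norm, the points $x_i$, $i\in I$, have diameter at most 1. By hypothesis, their mutual distances exceed $2^{-10}\beta$. A volume comparison gives
$$|I|\le(1+2^{11}/\beta)^d.$$
Integrating over $z\in\mathbb B(C)$ gives $\sum_i\operatorname{vol}\mathcal E_i\le C$, which is Lemma 3. $\blacksquare$

## APPENDIX IV. PROOF OF LEMMA 5

Fix the algorithm's randomness so that its success probability is still at least $1/2$. Then, for at least one third of the $D^n$ markings, it succeeds on at least $n/4$ indices.

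For such a marking, run the algorithm on $j=1,\dots,n$ in order. This makes at most $nT'$ probes and finds $k\ge n/4$ distinct marked sites. The $S$ bits, together with the $k$ times at which a marked site is first probed, determine the whole run. They therefore determine the marks of $k$ groups. The other groups have $D^{n-k}$ possible markings.

For $k\ge n/4$, we have $\binom{nT'}k\le(4\mathrm eT')^k\le(D/4)^k$. Consequently,
$$\frac{D^n}{3}\le2^S\sum_{k\ge n/4}\binom{nT'}kD^{n-k}\le2^SD^n\cdot\frac43\,2^{-n/2}.$$
This gives $S\ge n/2-2$. $\blacksquare$
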